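\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,framed,cite}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{corollary}{{\bf Corollary}}
\newcommand{\EX}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Ap}{A^{\text{p}}}
\newcommand{\Aave}{A^{\text{ave}}}
\newcommand{\Geo}{\mathrm{Geo}}

\begin{document}

\title{A Short Proof of the Separation Principle for Information Freshness in Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Talak, Karaman, and Modiano studied age of information (AoI) in single-hop networks with general interference constraints and i.i.d.\ channel errors. Their separation principle concerns sources with FIFO buffers. It says that designing the schedule and the update rates separately loses at most one slot of weighted mean age, compared with the best joint choice of update rates and a stationary schedule. We give a short, self-contained proof, for both peak and average age. The proof places the best age of a link between two parallel lines in its mean service time, and never locates the best update rate. For Bernoulli updates, one identity replaces the original sensitivity analysis. For periodic updates, with the period treated as a real parameter as in the original, two elementary inequalities prove a bound that had been checked only by a plot. We also give a short proof of the companion theorem for sources that always have fresh information: among policies with positive limiting activation frequencies, a stationary policy minimizes peak age and comes within a factor of two of the least average age.
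\end{abstract}

\section{Introduction}
A monitor or controller that acts on remote measurements needs those measurements to be recent. Age of information (AoI) quantifies this need~\cite{kyg}. At any instant, it is the age of the newest update that the destination holds. In a wireless network two decisions shape it: which of the interfering links may transmit, and how often each source produces an update. The decisions are coupled, because a source that is rarely scheduled fills its own queue if it updates too often.

Talak, Karaman, and Modiano~\cite{tkm} showed that this coupling is weak. They began with \emph{active sources}, which have a fresh update for every transmission, and found a stationary randomized schedule $\pi_C$ that is peak age optimal and within a factor of two in average age. They then turned to \emph{buffered sources}, whose updates wait in a first-in-first-out (FIFO) queue. Their \emph{separation principle} keeps the schedule $\pi_C$ and runs every queue at one fixed load $\bar\rho$, which does not depend on the network. With link weights that sum to one, the resulting age is within one slot of the joint optimum over update rates and stationary schedules.

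For Bernoulli updates, the proof in~\cite{tkm} follows the optimal load of a queue as a function of its service rate. It shows that this function is differentiable and monotone, differentiates the optimality gap, and passes to a limit~\cite[Supplement, Appendices I--K]{tkm}. For periodic updates the gap is plotted, and the bound is read from the plot~\cite[Result 1]{tkm}.

Our proof does not use the optimal load. Let a link be served with probability $\mu$ in each slot, and put $s=1/\mu-1$. We show that its age is at least $2+cs$ at every load, and at most $2+cs+\delta$ at load $\bar\rho$. Here $c>0$ and $\delta\le1$ are constants. Minimizing the weighted sum of the quantities $s$ is the active source problem, so the separation principle follows by adding these bounds over the links.

For Bernoulli updates both bounds come from one identity. For periodic updates they come from $e^z\ge1+z$ and Chebyshev's integral inequality. As in~\cite{tkm}, the period is a real parameter in the age formulas, and we bound the cost of rounding it separately. The argument also gives the exact worst-case loss $\delta$ in each case. We prove the active source theorem and the queueing formulas as well, so no result of~\cite{tkm} is assumed.

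\subsection{Literature Survey}
The closest work is~\cite{tkm}, to which the model, the policies, and the statements are due. Our Theorem~\ref{thm:active} covers its Theorems 1--3, our Lemma~\ref{lem:queue} is its Theorem~5 for finite second moments, and our Theorem~\ref{thm:spp} implies its Theorem~6 and Result~2. We do not revisit its methods for computing $\pi_C$ or its comparison with queue-aware schedulers. See~\cite{survey} for a survey of the area.

Computing average age from the area between deliveries goes back to~\cite{kyg}, which treats the continuous time M/M/1 and D/M/1 queues. Peak age was introduced in~\cite{costa}. Our proof of Lemma~\ref{lem:queue} uses the area method and Lindley's recursion, as~\cite{tkm} does, except that we verify the invariant law directly. Further discrete time queues are analyzed in~\cite{ttm,kosta}, and~\cite{kosta} finds the exact peak age optimal rate of a single queue with Bernoulli updates. Our identity~\eqref{eq:identity} is a regrouping of the age formulas in~\cite{tkm}. We know of no earlier analytic proof of the unit gap for periodic updates.

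For broadcast networks, a factor of two guarantee for randomized scheduling appears in~\cite{kadota}. Lower bounds on average age are usually derived from the second moment of the inter-delivery times~\cite{tkm,kadota,km}. We count slots by age level instead, a viewpoint that also underlies the age distribution formulas of~\cite{inoue,kosta}.

\subsection{Organization}
Section~\ref{sec:model} fixes the model, and Section~\ref{sec:active} treats active sources. Section~\ref{sec:buffered} proves the two bounds for a buffered link. Section~\ref{sec:spp} deduces the separation principle, and Section~\ref{sec:conclusion} concludes. The standard queueing calculation is in the Appendix.

\section{System Model}
\label{sec:model}
We use the model of~\cite{tkm}. There is a finite set $E$ of links, with weights $w_e>0$ that sum to one. Interference is described by an arbitrary collection $\mathcal{A}$ of feasible subsets of $E$. It contains the empty set, and each link lies in some feasible set. In slot $t=1,2,\ldots$ the scheduler activates a set $m(t)\in\mathcal{A}$. An infeasible attempt counts as activating the empty set.

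An activated link $e$ succeeds if its channel state $R_e(t)$ equals $1$. The states are independent Bernoulli variables with means $\gamma_e>0$. Those of slot $t$ are independent of the past and of the decision $m(t)$.

The age of link $e$ starts at $A_e(1)=1$. If a packet generated in slot $g$ is delivered in slot $t$, then $A_e(t+1)=t-g+1$. Otherwise $A_e(t+1)=A_e(t)+1$. With $d_e(i)$ the slot of the $i$th delivery on $e$, the average and peak age are
\begin{align}
\Aave&=\limsup_{n\to\infty}\frac1n\sum_{t=1}^{n}\sum_{e\in E}w_eA_e(t),\\
\Ap&=\limsup_{n\to\infty}\frac1n\sum_{i=1}^{n}\sum_{e\in E}w_eA_e(d_e(i)).
\end{align}
All statements about such limits hold almost surely.

We write $\Geo(p)$ for the geometric law on $\{1,2,\ldots\}$ with mean $1/p$, and $x^+=\max\{x,0\}$. We use two textbook laws of large numbers. First, averages of bounded martingale differences tend to zero. Second, for an irreducible countable Markov chain with an invariant probability law, time averages of an integrable function tend to its invariant mean, from any initial state~\cite[Ch.~17]{mt}. We call the latter the ergodic theorem.

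\subsection{Scheduling Policies}
A policy may randomize and may use the past. Let $\Pi$ be the class of policies for which the activation frequencies
\begin{equation}
f_e(\pi)=\lim_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb{I}_{\{e\in m(t)\}}
\end{equation}
exist and are positive. A policy in $\Pi$ is \emph{stationary} if the activations of each link are i.i.d.\ over time, and independent of the channels and of packet generation.

Let $\mathcal{F}$ be the set of strictly positive vectors in the convex hull of the indicator vectors of the sets in $\mathcal{A}$. This hull is closed, so $\mathbf{f}(\pi)\in\mathcal{F}$ for every $\pi\in\Pi$. Conversely, each $\mathbf{f}\in\mathcal{F}$ is attained by a stationary policy: write $\mathbf{f}$ as a convex combination of indicator vectors, and draw $m(t)$ independently in each slot with those probabilities.

\subsection{Rate Control in Buffered Sources}
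An active source transmits a packet generated in the current slot. A buffered source puts its packets in an initially empty FIFO queue. A packet generated in slot $t$ can be sent from slot $t+1$ on, which is the timing behind the formulas of~\cite{tkm}. Generation is either \emph{Bernoulli}, with probability $\lambda_e$ in each slot independently of the channels, or \emph{periodic}, with period $D_e=1/\lambda_e$.

Under a stationary policy, queue $e$ is offered service independently in each slot with probability $\mu_e=\gamma_ef_e$. Its load is $\rho_e=\lambda_e/\mu_e$. Rate control ranges over the stable loads, that is, $0<\rho_e<1$, together with $\rho_e=1$ when $\mu_e=1$.

\section{Minimizing Age with Active Sources}
\label{sec:active}
For $\mathbf{f}\in\mathcal{F}$, define
\begin{equation}
J(\mathbf{f})=\sum_{e\in E}\frac{w_e}{\gamma_ef_e}.
\end{equation}
This function is continuous and tends to infinity when any $f_e$ tends to zero. It therefore attains its minimum $J^\ast$ at some $\mathbf{f}^\ast\in\mathcal{F}$. Let $\pi_C$ be a stationary policy with frequencies $\mathbf{f}^\ast$.

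\begin{framed}
\begin{theorem}
\label{thm:active}
With active sources, every $\pi\in\Pi$ satisfies
\begin{equation}
\Ap(\pi)=J(\mathbf{f}(\pi))\le2\Aave(\pi)-1,
\end{equation}
and $\Aave(\pi)=\Ap(\pi)$ if $\pi$ is stationary. Hence $\pi_C$ minimizes peak age over $\Pi$, and $\Aave(\pi_C)=J^\ast\le2\Aave(\pi)-1$ for all $\pi\in\Pi$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
Fix a link $e$, put $\mu=\gamma_ef_e(\pi)$, and let $N(n)$ count its deliveries in the first $n$ slots. The variables $\mathbb{I}_{\{e\in m(t)\}}(R_e(t)-\gamma_e)$ are bounded martingale differences, so $N(n)/n\to\mu$. The first $i$ peaks add up to $d_e(i)$, so their mean tends to $1/\mu$.

We have $A_e(t)\le k$ only if $t\le k$ or one of the preceding $k$ slots has a delivery. This accounts for at most $k(N(n)+1)$ of the first $n$ slots. Since $A_e(t)=\sum_{k\ge0}\mathbb{I}_{\{A_e(t)>k\}}$, Fatou's lemma gives
\begin{equation}
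\liminf_{n\to\infty}\frac1n\sum_{t=1}^nA_e(t)\ge\sum_{k\ge0}(1-k\mu)^+\ge\frac12+\frac1{2\mu}.
\end{equation}
The last step holds because the trapezoid rule overestimates the integral of the convex function $(1-x\mu)^+$ over $[0,\infty)$, which is $1/(2\mu)$.

Under a stationary policy, $A_e(t)$ is a Markov chain that returns to $1$ with probability $\mu$ and otherwise grows by one. Its invariant law is $\Geo(\mu)$, so its time average is $1/\mu$. Weighted sums over $e$ complete the proof.
\end{IEEEproof}

\section{Minimizing Age with Buffered Sources}
\label{sec:buffered}
From now on the schedule is stationary. Fix one link, a generation model, and a metric (peak or average). Write $A(\mu,\rho)$ for the age of the link at service rate $\mu$ and load $\rho$, and put
\begin{equation}
s=\frac1\mu-1,\qquad\text{so that}\qquad\frac1\lambda=\frac{1+s}{\rho}.
\label{eq:s}
\end{equation}

The load used in~\cite{tkm} minimizes a function $F$ on $(0,1)$, which is the age of the corresponding continuous time queue with unit service rate. For Bernoulli generation it is
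\begin{equation}
F^{\text{p}}(\rho)=\frac1\rho+\frac1{1-\rho},\quad
F^{\text{ave}}(\rho)=1+\frac1\rho+\frac{\rho^2}{1-\rho},
\end{equation}
and we set $\kappa=1$ for both metrics. For periodic generation it is
\begin{equation}
F(\rho)=\frac\kappa\rho+\frac1{\hat\sigma},\qquad\hat\sigma=1-e^{-\hat\sigma/\rho}\in(0,1),
\label{eq:FD}
\end{equation}
with $\kappa=1$ for peak age and $\kappa=1/2$ for average age. In all four cases, let $\bar\rho$ be the minimizer of $F$, and put
\begin{equation}
c=F(\bar\rho),\qquad\delta=\kappa\left(1/\bar\rho-1\right).
\end{equation}
The aim of this section is to prove that $\bar\rho\ge1/2$, so that $\delta\le1$, and that for every $\mu\in(0,1]$
\begin{align}
A(\mu,\rho)&\ge2+cs\quad\text{for all stable }\rho,\label{eq:lower}\\
A(\mu,\bar\rho)&\le2+cs+\delta.\label{eq:upper}
\end{align}

\subsection{Discrete Time G/Ber/1 Queue}
We start with the age formulas. Let the inter-generation times be i.i.d.\ copies of a positive integer variable $X$, with $\EX{X}=1/\lambda$ and $\EX{X^2}<\infty$.

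\begin{framed}
\begin{lemma}
\label{lem:queue}
If $\lambda<\mu<1$, the equation
\begin{equation}
\alpha=\mu\left(1-\EX{(1-\alpha)^X}\right)
\label{eq:root}
\end{equation}
has a unique root $\alpha\in(0,1)$. The averages that define the ages of the link converge to
\begin{align}
\Ap&=\frac1\lambda+\frac1\alpha,\label{eq:peak}\\
\Aave&=\frac\lambda2\EX{X^2+X}+\frac1\mu+\frac\lambda\alpha\EX{X(1-\alpha)^X}.\label{eq:ave}
\end{align}
If $\mu=1$, these formulas hold with $\alpha=1$ for every $\lambda\in(0,1]$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
The system time of a packet has invariant law $\Geo(\alpha)$, and the formulas follow by summing the age between deliveries. The Appendix gives the details.
\end{IEEEproof}

Below we write $\tau=1/\alpha-1$.

\subsection{Bernoulli Generation of Update Packets}
\begin{framed}
\begin{lemma}
\label{lem:ber}
For Bernoulli generation and either metric, \eqref{eq:lower} and~\eqref{eq:upper} hold, and $\bar\rho\ge1/2$.
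\end{lemma}
\end{framed}
\begin{IEEEproof}
Let $\mu<1$. As $X$ is $\Geo(\lambda)$, equation~\eqref{eq:root} is solved by $(1-\lambda)(1-\alpha)=1-\mu$. Hence $\tau=s/(1-\rho)$ and $\EX{X(1-\alpha)^X}=\lambda(1-\alpha)/\mu^2$. Lemma~\ref{lem:queue} gives $\Ap=1/\lambda+1+\tau$ and $\Aave=1/\lambda+1+s+\rho^2\tau$. By~\eqref{eq:s}, both read
\begin{equation}
A(\mu,\rho)=1+\frac1\rho+sF(\rho).
\label{eq:identity}
\end{equation}
For $\mu=1$, Lemma~\ref{lem:queue} gives the same identity without the last term.

Now $1/\rho\ge1$ and $F(\rho)\ge c$ give~\eqref{eq:lower}, and putting $\rho=\bar\rho$ gives~\eqref{eq:upper} with equality. Finally, the strictly convex functions $F^{\text{p}}(\rho)=1/(\rho(1-\rho))$ and $F^{\text{ave}}(\rho)=F^{\text{p}}(\rho)-\rho$ decrease on $(0,1/2]$, so $\bar\rho\ge1/2$.
\end{IEEEproof}

\subsection{Periodic Generation of Update Packets}
For $X=D$, equation~\eqref{eq:root} becomes
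\begin{equation}
\frac1\mu=\frac{1-(1-\alpha)^D}{\alpha}.
\label{eq:rootD}
\end{equation}
Lemma~\ref{lem:queue} then gives $\Ap=D+1/\alpha$ and $\Aave=(D+1)/2+1/\alpha$, that is,
\begin{equation}
A(\mu,\rho)=2+\kappa(D-1)+\tau.
\label{eq:ageD}
\end{equation}
Following~\cite{tkm}, we use~\eqref{eq:rootD} and~\eqref{eq:ageD} to define $A(\mu,\rho)$ for every stable load, whether or not $D=1/(\rho\mu)$ is an integer. For $\mu=1$ we have $\alpha=1$. For $\mu<1$ the root is again unique, because by concavity the right side of~\eqref{eq:rootD} decreases strictly from $D$ to $1$ on $(0,1]$.

\begin{framed}
\begin{lemma}
\label{lem:per}
For periodic generation with real periods and either metric, \eqref{eq:lower} and~\eqref{eq:upper} hold, and $\bar\rho>1/2$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
The function
\begin{equation}
\phi(y)=\frac{1-e^{-y}}{y}=\int_0^1e^{-uy}\,du
\end{equation}
is a decreasing bijection from $(0,\infty)$ to $(0,1)$. At load $\phi(y)$ the root in~\eqref{eq:FD} is $\hat\sigma=1-e^{-y}$, so
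\begin{equation}
F(\phi(y))=\frac{1+\kappa y}{1-e^{-y}}.
\label{eq:Fy}
\end{equation}
The derivative of~\eqref{eq:Fy} has the sign of the increasing function $e^y-1-y-1/\kappa$. Thus $\bar\rho=\phi(\bar y)$, where $\bar y$ is the positive zero of that function. Five terms of the exponential series give $e^{1.55}>4.55$. Hence $\bar y<1.55$ and $\bar\rho>(1-1/4.55)/1.55>1/2$.

If $\mu=1$, then $s=\tau=0$ and $D=1/\rho$, and both bounds are immediate from~\eqref{eq:ageD}. Let $\mu<1$. Write $1-\alpha=e^{-z}$ and $y=(D-1)z>0$. Then $\tau=1/(e^z-1)$. Subtracting $1$ from~\eqref{eq:rootD}, and dividing~\eqref{eq:rootD} by $D$, give respectively
\begin{equation}
s=\tau(1-e^{-y}),\qquad\rho=\frac{\phi(y+z)}{\phi(z)}.
\label{eq:two}
\end{equation}

\emph{Lower bound.} Since $e^z-1\ge z$, we have $D-1=y/z\ge y\tau$. By~\eqref{eq:ageD}, \eqref{eq:Fy}, and~\eqref{eq:two},
\begin{equation*}
A(\mu,\rho)\ge2+(1+\kappa y)\tau=2+sF(\phi(y))\ge2+cs.
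\end{equation*}

\emph{Upper bound.} We have $\phi(y+z)\ge\phi(y)\phi(z)$. This is Chebyshev's integral inequality, obtained by integrating $(e^{-uy}-e^{-vy})(e^{-uz}-e^{-vz})\ge0$ over $(u,v)\in[0,1]^2$. So $\phi(y)\le\rho$ by~\eqref{eq:two}. If $\rho\le\bar\rho$, it follows that $y\ge\bar y$, and therefore
\begin{equation}
\tau\le\frac{s}{1-e^{-\bar y}}.
\label{eq:tau}
\end{equation}
Substituting this and $D=(1+s)/\bar\rho$ in~\eqref{eq:ageD} gives
\begin{equation*}
A(\mu,\bar\rho)\le2+\delta+s\left(\frac\kappa{\bar\rho}+\frac1{1-e^{-\bar y}}\right)=2+\delta+cs,
\end{equation*}
which is~\eqref{eq:upper}.
\end{IEEEproof}

Inequality~\eqref{eq:tau} sharpens the comparison with the D/M/1 queue in~\cite[Lemma 4]{tkm}. Combined with~\eqref{eq:lower}, that comparison would leave a peak age gap of $c-2\approx1.15$.

\section{Performance Bounds for the Separation Principle Policy}
\label{sec:spp}
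We return to the network, and recall the policy of~\cite{tkm}.

\begin{framed}
\textbf{Separation principle policy (SPP):}
\begin{enumerate}
\item Use the active source schedule $\pi_C$.
\item Let each source $e$ generate updates at rate $\lambda_e=\bar\rho\,\gamma_ef_e^\ast$.
\end{enumerate}
\end{framed}

Its age is $A^{\text{SPP}}=\sum_ew_eA(\gamma_ef_e^\ast,\bar\rho)$. Let $A^\ast$ be the infimum of $\sum_ew_eA(\gamma_ef_e,\rho_e)$ over all $\mathbf{f}\in\mathcal{F}$ and all stable loads $\rho_e$. This is the joint optimum over stationary schedules and update rates, for the chosen generation model and metric.

\begin{framed}
\begin{theorem}
\label{thm:spp}
Consider Bernoulli generation, or periodic generation with real periods. For peak age and for average age,
\begin{equation}
L\le A^\ast\le A^{\text{SPP}}\le L+\delta,
\end{equation}
where $L=2+c(J^\ast-1)$ and $\delta\le1$. In particular, $A^{\text{SPP}}\le A^\ast+1$.
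\end{theorem}
\end{framed}
\begin{IEEEproof}
With $s_e=1/(\gamma_ef_e)-1$ we have $\sum_ew_es_e=J(\mathbf{f})-1$. The weighted sum of~\eqref{eq:lower} shows that any $\mathbf{f}$ and any stable loads give age at least $2+c(J(\mathbf{f})-1)\ge L$. The weighted sum of~\eqref{eq:upper} at $\mathbf{f}^\ast$ gives $A^{\text{SPP}}\le L+\delta$. Finally, $\delta\le1$ because $\kappa\le1$ and $\bar\rho\ge1/2$.
\end{IEEEproof}

The constant $\delta$ cannot be lowered. For a single link with $\gamma_e=1$, generating an update in every slot gives age $2$, whereas $A^{\text{SPP}}=2+\delta$. Table~\ref{tbl} lists the constants. No proof depends on its decimal values.

\begin{table}[t]
\caption{Constants in Theorem~\ref{thm:spp}. Decimals are rounded.}
\label{tbl}
\centering
\begin{tabular}{|llcccc|}
\hline
Generation & Metric & $\kappa$ & $\bar\rho$ & $c$ & $\delta$\\
\hline
Bernoulli & peak & $1$ & $1/2$ & $4$ & $1$\\
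Bernoulli & average & $1$ & $0.531$ & $3.484$ & $0.883$\\
Periodic & peak & $1$ & $0.595$ & $3.146$ & $0.680$\\
Periodic & average & $1/2$ & $0.517$ & $2.253$ & $0.467$\\
\hline
\end{tabular}
\end{table}

A periodic source in a slotted system needs an integer period. The statements of~\cite{tkm} do not impose this, but our proof also bounds the cost of doing so.

\begin{framed}
\begin{corollary}
Round each period of the periodic SPP up to an integer. The resulting age is at most $A^\ast+\kappa/\bar\rho$. The loss is therefore less than one slot for average age, and less than two slots for peak age.
\end{corollary}
\end{framed}
\begin{IEEEproof}
Rounding up keeps $\rho\le\bar\rho$, so~\eqref{eq:tau} still holds. It raises the term $\kappa(D-1)$ in~\eqref{eq:ageD} by less than $\kappa$. Thus~\eqref{eq:upper} holds for the rounded period with $\delta+\kappa=\kappa/\bar\rho<2\kappa$ in place of $\delta$. Sum over the links as before.
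\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}
Under a stationary schedule, with Bernoulli updates or periodic updates of real period, the best age of a buffered link is an affine function of its mean service time, up to an error of at most one slot. A single load achieves this accuracy at every service rate. Since the affine function is the same for all links, the buffered scheduling problem reduces to the active source problem. This gives the separation principle of~\cite{tkm}, with the exact worst-case loss, and without studying how the optimal load varies.

\appendix[Proof of Lemma~\ref{lem:queue}]
Let $\lambda<\mu<1$. Dividing~\eqref{eq:root} by $\alpha\mu$ gives
\begin{equation*}
\frac1\mu=\EX{\sum_{k=0}^{X-1}(1-\alpha)^k}.
\end{equation*}
On $[0,1]$ the right side decreases continuously and strictly from $1/\lambda$ to $1$. So there is exactly one root in $(0,1)$.

Let packet $n$ be generated in slot $t_n$ and delivered in slot $t_n+T_n$, and put $X_n=t_n-t_{n-1}$. The system times obey Lindley's recursion
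\begin{equation}
T_n=(T_{n-1}-X_n)^++S_n,
\label{eq:lindley}
\end{equation}
where the service times $S_n$ are i.i.d.\ $\Geo(\mu)$ and independent of the generation process. This Markov chain is irreducible. It can move from $1$ to any state, and it can decrease from any other state because $\mathbf{P}[X\ge2]>0$.

Suppose that $T_{n-1}$ is $\Geo(\alpha)$. By~\eqref{eq:root}, $\mathbf{P}[T_{n-1}\le X_n]=\alpha/\mu$. By memorylessness, $T_n$ is then $S_n$ plus an independent variable, which is $0$ with probability $\alpha/\mu$ and $\Geo(\alpha)$ otherwise. Now mark each success of a Bernoulli($\mu$) sequence independently with probability $\alpha/\mu$. The time of the first marked success is $\Geo(\alpha)$, and splitting it at the first success gives exactly the same description. Hence $\Geo(\alpha)$ is invariant. Under this law, \eqref{eq:lindley} gives
\begin{equation}
\EX{T_n\mid X_n}=\frac1\mu+\frac{(1-\alpha)^{X_n}}{\alpha}.
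\label{eq:cond}
\end{equation}
If $\mu=1$, then $T_n=1$ for all $n$. In that case~\eqref{eq:cond} and the rest of the proof hold with $\alpha=1$.

Consider the slots after delivery $n-1$, up to and including delivery $n$. There are $X_n+T_n-T_{n-1}$ of them, and in them the age takes the values $T_{n-1}+1,\ldots,X_n+T_n$. With $\Delta(k)=k(k+1)/2$, these values sum to $\Delta(X_n+T_n)-\Delta(T_{n-1})$. In steady state $T_{n-1}$ and $T_n$ have the same law. So the mean peak is $1/\lambda+1/\alpha$, the mean number of slots is $1/\lambda$, and the mean sum is
\begin{equation}
\EX{\Delta(X_n+T_n)-\Delta(T_n)}=\EX{\Delta(X_n)+X_nT_n}.
\label{eq:area}
\end{equation}
All these variables are integrable, since $\EX{X^2}<\infty$.

Apply the ergodic theorem to the chain $(T_{n-1},X_n,T_n)$, which is irreducible on the triples that can occur. The mean of the peaks converges to~\eqref{eq:peak}. Along delivery times, the time average of the age converges to $\lambda$ times~\eqref{eq:area}, which equals~\eqref{eq:ave} by~\eqref{eq:cond}. Ages are nonnegative and the ratio of consecutive delivery times tends to one, so the time average has the same limit along all slots.

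\end{document}
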